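# Absorbing Sets in Markovian Persuasion: Finite with Three States, Undecidable with Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lehrer and Shaiderman showed that a patient sender in Markovian persuasion attains the static persuasion value exactly when a certain set of beliefs contains a countable absorbing set. We determine how far this criterion can be simplified. With at most three states, "countable" can be replaced by "finite", and the criterion is decidable for rational transition matrices and continuous semialgebraic payoffs. With four states both statements fail. The criterion is undecidable for one fixed symmetric positive $4\times4$ matrix, with a continuous semialgebraic payoff as the only input. The square of this matrix is a homothety, for which the criterion holds for every continuous payoff.

## 1. Introduction

A sender watches a Markov chain and commits to a rule for reporting on it. In each period a receiver acts on her current belief about the state. Since she remembers past reports, information that helps the sender today may hurt him later. His long-run payoff is therefore at most the value of the one-shot problem of Kamenica and Gentzkow [10] whose prior is the stationary distribution. We call the game *lossless* if the two are equal.

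For irreducible aperiodic chains and continuous payoffs, Lehrer and Shaiderman [11] characterized the lossless games. A set of beliefs is *absorbing* if one step of the chain maps it into its own convex hull. A game is lossless exactly when the beliefs compatible with static optimality include an absorbing set, and this set can be taken countable.

Three improvements suggest themselves. One could ask for a finite absorbing set, which is what the strong law in [11] assumes. One could ask for a procedure that checks the criterion. Finally, [11] asks whether the loss can be quantified when the criterion fails.

Our first result gives the first two improvements for chains with at most three states. Finite absorbing sets suffice there, and losslessness is decidable for rational chains and continuous semialgebraic payoffs.

Our main theorem shows that three cannot be replaced by four. Consider the four-state chain that, with probability $\beta$, swaps states 1 and 2 and leaves the others in place, and otherwise redraws the state uniformly. For each fixed rational $\beta$ close enough to 1, no algorithm decides which continuous semialgebraic payoffs make the game lossless. It follows that even semialgebraic absorbing sets do not suffice, and that a positive loss has no computable positive lower bound. If the same chain is observed only every second period, every continuous payoff is lossless.

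These payoffs come from a receiver with a continuum of actions. A much simpler argument gives undecidability with two actions, using 54 states and a chain that is part of the input.

The closest work is [11]. Optimal policies for special chains and payoffs were found by Ely [6], Renault, Solan and Vieille [15], and Ashkenazi-Golan, Hernández, Neeman and Solan [2]. Shaiderman [17] studies the monotonicity and convergence of the discounted values. Hardness results for other sequential persuasion models appear in [4, 9]. We know of no earlier work on the decidability of the criterion of [11].

More broadly, our problem concerns invariant sets. Monniaux [14] proved that the existence of polyhedral invariants of programs is undecidable. We borrow his idea of placing configurations on a parabola, so that convex combinations cannot imitate them. The existence of closed semilinear invariants is undecidable for nine matrices in dimension three [7]. For a single matrix in dimension three, however, reachability between semialgebraic sets is decidable [1]. We too have only one linear map in dimension three, so all branching and testing must come from the convex hull.

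Section 2 gives the model and an example. Section 3 states the two theorems, and Section 4 contains additional results. All remaining proofs are in Section 5.

## 2. The Model

Let $M$ be an irreducible aperiodic stochastic matrix on $K=\{1,\dots,k\}$, with stationary distribution $\pi$. The state starts from a prior $p\in\Delta(K)$ and moves according to $M$. In each period the sender observes the state and sends a signal from a finite set with at least $k$ elements. His strategy $\sigma$ may be randomized and history dependent, and the receiver knows it. She observes only the signals. Let $p_n$ be her posterior on the current state after the $n$th signal. Given a continuous $u:\Delta(K)\to\mathbb R$, the sender's value is
$$v_\lambda(p)=\sup_\sigma\ \mathbb E_{p,\sigma}\Big[(1-\lambda)\sum_{n\ge1}\lambda^{n-1}u(p_n)\Big].$$
Every continuous $u$ arises from an optimizing receiver: let her announce a forecast under a quadratic scoring rule, and pay the sender $u$ of the forecast.

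Let $\operatorname{Cav}u$ be the least concave majorant of $u$. Put $f_z(q)=(\operatorname{Cav}u)(\pi)+\langle z,q-\pi\rangle$, and
$$\Lambda=\{z\in\mathbb R^k: f_z\ge u\text{ on }\Delta(K)\},\qquad A_z=\{q\in\Delta(K):u(q)=f_z(q)\}.$$

**Definition 1.** A nonempty $C\subseteq\Delta(K)$ is *$M$-absorbing* if $CM\subseteq\operatorname{conv}C$. We use the same term for any affine map in place of $M$.

**Theorem A** (Lehrer and Shaiderman [11, Section 3]). *As $\lambda\to1$, $v_\lambda(p)$ converges to a number $v_\infty\le(\operatorname{Cav}u)(\pi)$ independent of $p$. The following are equivalent:*

1. *$v_\infty=(\operatorname{Cav}u)(\pi)$;*
2. *for some $z\in\Lambda$, the set $A_z$ contains an $M$-absorbing set;*
3. *for every $z\in\Lambda$, the set $A_z$ contains a countable $M$-absorbing set.*

We call $(M,u)$ *lossless* if these conditions hold.

**Example 1.** Let $M$ be the $4\times4$ circulant matrix with first row $(8,9,2,1)/20$. Describe a belief $q$ by
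$$y(q)=(q^1-q^3)+i(q^2-q^4)\in\mathbb C,\qquad s(q)=q^1-q^2+q^3-q^4 .$$
In these coordinates $M$ maps $(y,s)$ to $(\omega y/2,0)$, where $\omega=(3+4i)/5$ is not a root of unity. The belief $a=(11,55,23,47)/136$ has coordinates $(\alpha,-\frac12)$, with $\alpha=(-6+4i)/68$. Take
$$u(q)=-\big(s(q)-\tfrac12\big)^2\,\|q-a\|_2^2 .$$
The zero set $A$ of $u$ consists of $a$ and the rectangle $\{s=\frac12,\ |\operatorname{Re}y|\le\frac34,\ |\operatorname{Im}y|\le\frac14\}$. Since $\pi$ is interior to $\operatorname{conv}A$, every $A_z$ equals $A$.

The image of $(y,s)$ is the midpoint of $a$ and $(R(y),\frac12)$, where $R(y)=\omega y-\alpha$. The map $R$ is an irrational rotation about $(7+4i)/68$. The orbit of $\alpha$ lies on the circle of radius $13/68$, which lies in the rectangle and touches its upper side. So $a$ and the points $(R^n(\alpha),\frac12)$, $n\ge1$, form an absorbing set, and the game is lossless.

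Conversely, let $C\subseteq A$ be absorbing, and let $Y$ be the set of $y$-coordinates of $C\setminus\{a\}$. Since all images have $s=0$, we have $a\in C$. Hence $\operatorname{conv}Y$ contains $R(\alpha)$ and is $R$-invariant. Orbits of $R$ are dense in their circles, so $\operatorname{conv}Y$ lies in the disc of radius $13/68$. The points $R^n(\alpha)$, $n\geq1$, are extreme in this disc, so they all belong to $Y$. Thus every absorbing subset of $A$ is infinite.

The use of an irrational rotation to rule out a finite representation goes back to work on functions of Markov chains [8].

## 3. The Main Theorem

In algorithmic statements, a *semialgebraic* function is given by a description of its graph as a Boolean combination of polynomial inequalities with rational coefficients.

### 3.1. At most three states

Example 1 uses the smallest possible number of states.

**Theorem 1.** *Let $k\le3$.*

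1. *A compact set that contains an $M$-absorbing set contains a finite one. Hence "countable" can be replaced by "finite" in Theorem A.*
2. *There is an algorithm that, given a rational irreducible aperiodic $M$ and a continuous semialgebraic $u$, decides whether $(M,u)$ is lossless.*

In particular, for $k\le3$ every lossless game satisfies the finiteness hypothesis of the strong law [11, Theorem 5].

### 3.2. Four or more states

Let $P$ be the $k\times k$ permutation matrix that swaps states 1 and 2, and let $U$ have all entries equal to $1/k$. Put
$$M_\beta=\beta P+(1-\beta)U .$$
Its square $\beta^2\mathrm{Id}+(1-\beta^2)U$ is a homothety. By [11, Theorem 6], $(M_\beta^2,u)$ is lossless for every continuous $u$.

**Theorem 2.** *There is $\beta_0<1$ with the following property. Fix $k\ge4$ and a rational $\beta\in(\beta_0,1)$, and let $M=M_\beta$. Then it is undecidable, and in fact $\Pi^0_1$-complete, whether $(M,u)$ is lossless for a given continuous semialgebraic $u$. This remains true for payoffs of the form*
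$$u(q)=-\operatorname{dist}\big(q,\ A\cup\{q_1,q_2\}\big),$$
*where $A$ is a fixed finite union of points and compact semialgebraic arcs, and the input consists of two rational beliefs $q_1,q_2$. For $k=4$, the same holds for every rational stochastic matrix $M$ in a neighborhood of $M_\beta$.*

The idea is that absorption creates implications. Suppose that $qM$ lies strictly inside an exposed edge of $\operatorname{conv}A$ that meets $A$ only at its ends. Then an absorbing subset of $A$ containing $q$ must contain both ends. As $q$ moves along an arc, such edges transmit a real parameter from one arc to another.

We connect finitely many arcs into a network that multiplies the parameter by rational constants and tests its residue modulo $m$. The set $A$ cannot contain the test itself, since an infinite arithmetic progression is not semialgebraic. Instead, a loop in the network confines the absorbing set to such a progression. The resulting infinite polygon touches a parabola at exactly one residue class, and only those parameters are forced onward. An absorbing set then exists exactly when a given computation never halts.

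## 4. Additional Results: Certificates, the Loss, and Two Actions

### 4.1. Certificates and the size of the loss

The second part of the next statement limits any answer to the question in [11] about quantifying the loss.

**Corollary 1.** *Let $M=M_\beta$ be as in Theorem 2.*

1. *There is a continuous semialgebraic $u$ such that $(M,u)$ is lossless, but no $A_z$, $z\in\Lambda$, contains a semialgebraic $M$-absorbing set.*
2. *No algorithm assigns to each continuous semialgebraic $u$ a rational $\delta(u)>0$ such that $(\operatorname{Cav}u)(\pi)-v_\infty$ is either zero or at least $\delta(u)$.*

### 4.2. Two actions

Suppose now that the receiver has finitely many actions, maximizes her expected stage payoff, and breaks ties in the sender's favor. Then $u$ is upper semicontinuous, and $v_\lambda$ is defined as before. With more states, undecidability follows from the standard reduction from probabilistic automata used for partially observed decision processes [12].

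**Proposition 1.** *Given a rational irreducible aperiodic chain on 54 states, and rational payoffs for a game with two actions, it is undecidable whether $v_\lambda(\pi)\to(\operatorname{Cav}u)(\pi)$.*

We do not know whether four states and finitely many actions suffice simultaneously.

## 5. Proofs

We use Tarski's theorem [18]: the first-order theory of the ordered field of reals has effective quantifier elimination and is decidable.

### 5.1. At most three states

**Lemma 1.** *For any $k$, among pairs $(M,u)$ with $M$ rational and $u$ continuous semialgebraic, each of the following sets is recursively enumerable:*

1. *the pairs that are not lossless;*
2. *the pairs for which some $A_z$ contains a semialgebraic absorbing set, with real coefficients allowed.*

*Proof.* Put $A^0=A_z$ and $A^{j+1}=\{q\in A^j:qM\in\operatorname{conv}A^j\}$. These decreasing compact sets contain every absorbing subset of $A_z$. By Carathéodory's theorem and compactness, $\bigcap_j\operatorname{conv}A^j=\operatorname{conv}\bigcap_jA^j$. So if no $A^j$ is empty, their intersection is absorbing. Hence the pair is not lossless exactly when, for some $j$, there is $z\in\Lambda$ with $A^j=\emptyset$. For each $j$ this is a first-order sentence.

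For the second set, bound the number and degrees of the polynomials defining the absorbing set, and quantify over their coefficients. For each bound this is again a first-order sentence. ∎

*Proof of Theorem 1.* Part 2 follows from part 1 and Lemma 1, by running both enumerations.

For part 1, let $C$ be an absorbing subset of a compact set $A$, and let $Q=\operatorname{conv}\overline C$. Then $QM\subseteq Q$, $\pi\in Q$, and the extreme points of $Q$ lie in $A$.

The face of $Q$ that has $\pi$ in its relative interior is also invariant. Indeed, if $q$ is in that face, then $\pi$ is a proper convex combination of $q$ and some $q'\in Q$, and hence of $qM$ and $q'M$. Replace $Q$ by this face. If $\dim Q\le1$, its extreme points form a finite absorbing set. So assume that $Q$ is two-dimensional, with $\pi$ in its interior.

Choose a norm on the zero-sum vectors in which $M$ contracts by a factor $\rho<1$. Choose a finite set $F_0$ of extreme points and $r>0$ such that the ball of radius $r$ about $\pi$ is interior to $\operatorname{conv}F_0$. Let $0<\varepsilon<(1-\rho)r$.

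Cut $\partial Q$ into finitely many closed arcs of diameter less than $\varepsilon$. The extreme points of a planar convex body form a closed set. Let $F$ consist of $F_0$ and the first and last extreme points of every arc that contains any. The part of $\partial Q$ between two consecutive points of $F$ is then either a segment or contained in one small arc. Consequently each point of $Q\setminus\operatorname{conv}F$ lies in a cap of diameter less than $\varepsilon$, and is a convex combination of extreme points of $Q$ within distance $\varepsilon$ of it.

Set $C_0=F$. For each $q\in C_j$ with $qM\notin\operatorname{conv}F$, choose such a combination for $qM$, and put its finitely many points in $C_{j+1}$. Then $\bigcup_jC_j$ is absorbing. By induction, every point of $C_j$ is within
$$\rho^j\operatorname{diam}Q+\frac{\varepsilon}{1-\rho}$$
of $\pi$. For large $j$ this is less than $r$, which is impossible for an extreme point. So $C_j$ is eventually empty. ∎

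### 5.2. The network

We begin the proof of Theorem 2 with a form of Conway's theorem [5].

**Lemma 2.** *There are $m\ge2$, a set $H\subseteq\{0,\dots,m-1\}$ and positive rationals $a_0,\dots,a_{m-1}$ with the following properties. The map $g(n)=a_{n\bmod m}\,n$ preserves the positive integers. Given a Turing machine and a bound, one can compute an integer $N$ whose whole $g$-orbit exceeds the bound, and whose orbit meets $H$ modulo $m$ exactly when the machine halts.*

*Proof.* Fix a universal register machine [13]. Assign distinct primes $P_i$ to its instructions and $Q_j$ to its registers, and let $m$ be their product. Encode instruction $i$ and register contents $(c_j)$ by $n=P_i\prod_jQ_j^{c_j}$. The residue of $n$ determines the instruction and which registers are zero. So one step of the machine multiplies $n$ by a rational determined by that residue.

Let $H$ be the set of residues of halting configurations. Put $a_r=1$ for these residues and for all unused ones. Multiplying the initial code by a large power of $m+1$ raises the orbit above the bound without changing its residues. ∎

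The *network* is a directed graph whose edges are called *wires*. It has a *source* $x^*$ with one outgoing wire, *forks* with one incoming and two outgoing wires, and *merges* with two incoming wires and one outgoing wire. Each wire is labeled by a map of a parameter $n$, the identity unless stated otherwise.

- The source leads to the *entry* merge. From there a chain of $m-1$ forks leads to $m$ further forks $F_0,\dots,F_{m-1}$, called *filters*.
- The *signal wire* out of $F_r$ is labeled $n\mapsto a_rn$. A chain of $m-1$ merges collects the signal wires and leads back to the entry.
- The *clock wire* out of $F_r$ leads to a merge $R_r$. The wire out of $R_r$ returns to $R_r$ and is labeled $n\mapsto n-m$.

This graph consists of $m$ parallel branches, a return wire, pendant loops and a pendant source. It is therefore planar, with the source on the outer face. Draw it without crossings along the lines of the grid $20\mathbb Z^2$, in the half-plane $\xi_2\ge20$, so that:

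- every fork and merge is a T-junction, whose stem is the incoming wire of the fork or the outgoing wire of the merge;
- every wire has at least $B$ bends, where $(3/2)^{B-1}\ge13\max(1,\max_r1/a_r)$;
- the source is at a point $(0,D)$, this is the only point of the drawing with $\xi_2\ge D$, and the drawing meets both sides of the line $\xi_1=0$.

To obtain such a drawing, draw the junctions first, join them by disjoint rectilinear paths, add small detours, and dilate.

The *nodes* are the points of $2\mathbb Z^2$ on the drawing. Color them white and black as on a checkerboard, with the source white. Then move the two successors of each fork to distance 1 from it, keeping their colors. From now on, a wire leaving a fork is regarded as starting at that successor.

Write $\xi_x$ for the position of node $x$. If the step out of $x$ is the last step of a wire, let $\varphi_x$ be the label of that wire. Otherwise let $\varphi_x$ be the identity.

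### 5.3. Realizing the network by curves

Write points of $\mathbb R^3$ as $(\xi,h)$ with $\xi\in\mathbb R^2$. Put $\bar\xi=(\xi_1,-\xi_2)$ and
$$T_\beta(\xi,h)=(\beta\bar\xi,\ \beta h+1).$$
For $\beta<1$ this will be $M_\beta$ in suitable coordinates. We first work with $T_1$, and lift each node to a paraboloid:
$$\hat x=(\xi_x,|\xi_x|^2)\ \text{ if $x$ is white},\qquad \hat x=(\bar\xi_x,|\xi_x|^2)\ \text{ if $x$ is black}.\tag{1}$$

A *curve* is a triple of rational functions of $n$ without a pole at $\infty$. Expansions and derivatives refer to $t=1/n$. We also use the plane conics
$$\chi_c(n)=\frac{(n,1)}{n^2+c}.$$

**Proposition 2.** *For every affine map $T$ close enough to $T_1$ there are curves $\gamma_x$, one for each node, with rational coefficients if $T$ is rational, such that the following holds. Write $\hat x=\gamma_x(\infty)$ and $p_x=T\gamma_x$, and let $\Sigma$ consist of all the points $\hat x$ and $T\hat x$.*

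*(a) These points are distinct, depend continuously on $T$, and satisfy (1) when $T=T_1$. If $x$ is a fork with successors $y,y'$, then $T\hat x=(\hat y+\hat y')/2$.*

*(b) If $x$ is not a filter and $y$ is a successor of $x$, then $\gamma_y(\varphi_x(n))-p_x(n)$ is a multiple of $\hat y-T\hat x$ for all $n$.*

*(c) For every $x$ there is an affine function $\ell_x$, continuous in $T$ and with $h$-coefficient 1. It vanishes at $T\hat x$ and at $\hat y$ for each successor $y$, and is positive on the rest of $\Sigma$. The derivative of $p_x$ at $t=0$ is not parallel to $\hat y-T\hat x$, and $\ell_x(p_x)=c_xt^2+O(t^3)$ with $c_x>0$.*

*(d) If $x$ is a filter with signal successor $y$ and clock successor $y'$, there are affine coordinates $(X,Y,Z)$, with $Z$ a positive multiple of $\ell_x$, in which*
$$\gamma_y(n)=(1,\chi_0(n)),\qquad \gamma_{y'}(n)=(-1,\chi_{-m^2/4}(n)),\qquad p_x(n)=\big(-\tfrac5{2n},\chi_0(n)\big).$$

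*Proof.* In Steps 1–3 we take $T=T_1$. Reflect the curves of black nodes in the plane $\xi_2=0$, so that every curve takes the form $(\xi_x,|\xi_x|^2)+\rho_x(t)$. Up to this reflection, the conditions on a step $x\to y$ concern the two curves
$$(\xi_x,|\xi_x|^2+1)+\rho_x\qquad\text{and}\qquad(\xi_y,|\xi_y|^2)+\rho_y .$$
Every isometry of the plane lifts to an affine map that preserves $h-|\xi|^2$ and the vector $\zeta=(0,0,1)$. We may therefore choose convenient planar coordinates at each node.

*Step 1: supporting planes.* As in the theory of power diagrams [3], associate with a *center* $c\in\mathbb R^2$ the affine function
$$P_c(\xi,h)=h-2c\cdot\xi+|c|^2 .$$
For a step $x\to y$ we take $\ell_x$ to be $P_c$ minus a constant, with $c$ near the step.

Each node $v$ gives one point of $\Sigma$ above the drawing. There $P_c$ equals $|\xi_v-c|^2$ if $v$ has the color of $y$, and $|\xi_v-c|^2+1$ if it has the color of $x$. The other points of $\Sigma$ lie above the mirror image of the drawing, where $P_c>4$. We need $P_c$ to attain its minimum exactly at $x$ and its successors. There are three cases.

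- The node $x$ is a fork at $(0,0)$, with successors at $(\pm1,0)$. Take $c=(0,0)$. The common value is 1, and all other values are at least 4.
- The step goes from such a successor $(1,0)$ to $(4,0)$. Take $c=(\frac73,0)$. The common value is $\frac{25}9$, and all other values exceed 4.
- The step goes from $(0,0)$ to $(2,0)$. Take $c=(\frac34,\kappa)$. We allow $|\kappa|<\frac54$ if $y$ is a bend or a merge, and $|\kappa|<1$ if $y$ is a fork. Otherwise $\kappa=0$.

In the third case the common value is $\frac{25}{16}+\kappa^2<4$, so only nodes at $(0,\pm2)$, $(2,\pm2)$ and $(2,\pm1)$ can compete. A node at $(0,\pm2)$ can be present only when $\kappa=0$, and gives $\frac{73}{16}$. A node at $(2,\pm2)$ gives at least $\frac{25}{16}+(2-|\kappa|)^2+1$. A node at $(2,\pm1)$ is present only when $y$ is a fork, and gives at least $\frac{25}{16}+(1-|\kappa|)^2+1$. All of these exceed the common value.

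*Step 2: the ends of the wires.* At these nodes choose a vector $\tau\in\mathbb R^2$ and centers as follows.

| Node, in local coordinates | $\tau$ | Incoming centers | Outgoing center |
|---|---|---|---|
| source at $(0,0)$, successor at $(2,0)$ | $(0,1)$ | none | $(\frac34,0)$ |
| merge at $(0,0)$, successor at $(0,2)$ | $(1,-5)$ | $(\frac54,1)$, $(-\frac54,\frac12)$ | $(0,\frac34)$ |
| fork at $(0,0)$, predecessor at $(0,2)$ | $(-\frac52,1)$ | $(\frac12,\frac54)$ | $(0,0)$ |
| successor $(\pm1,0)$ of that fork | $(0,1)$ | $(0,0)$ | $(\pm\frac73,0)$ |

All these centers are allowed by Step 1. In each row, $c\cdot\tau$ is the same for all the centers. So $\tilde\tau=(\tau,2c\cdot\tau)$ is well defined and parallel to each corresponding supporting plane. Set
$$\rho(t)=t\tilde\tau+Gt^2\zeta,$$
where $G$ is a large integer chosen in Step 3.

At a filter, place the clock successor at $(-1,0)$ and divide its $\rho$ by $1-m^2t^2/4$. This changes only terms of order three and higher. With $(X,Y,Z)=(\xi_1,\xi_2,(h-1)/G)$, conditions (b)–(d) now hold for all forks.

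*Step 3: the interiors of the wires.* Consider a wire $x_0,\dots,x_s$, and put
$$e_i=\big(\xi_{x_i}-\xi_{x_{i-1}},\ |\xi_{x_i}|^2-|\xi_{x_{i-1}}|^2-1\big).$$
Let $\rho_0$ be the displacement chosen at $x_0$. Let $\rho_*$ be the one chosen at $x_s$, composed with the label. In terms of $t$ the label is $t$, $t/a_r$ or $t/(1-mt)$. If $b>0$ is its derivative at 0 and $\tau_*$ is the vector chosen at $x_s$, then
$$\rho_*=bt\tilde\tau_*+Gb^2t^2\zeta+t^2\nu+O(t^3),$$
with $\nu$ independent of $G$. We seek rational functions $\mu_i$, vanishing at $t=0$, such that the displacements
$$\rho_i=\rho_0+\sum_{j\le i}\mu_je_j$$
satisfy (c) and $\rho_s=\rho_*$. Condition (b) is then automatic.

*First order.* Define the *flux* of $\tau$ across a step with unit direction $d$ to be $\det(d,\tau)$. Two vectors parallel to the supporting plane of step $i$ differ by a multiple of $e_i$ exactly when their horizontal parts have equal flux.

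At an interior node, let $c,c'$ be the incoming and outgoing centers, and $d,d'$ the corresponding directions. We need $\tau\perp c'-c$. Since $d\cdot(c'-c)>0$, the incoming flux determines $\tau$. The ratio of outgoing to incoming flux is
$$\frac{d'\cdot(c'-c)}{d\cdot(c'-c)} .$$
This equals 1 where the wire is straight. At a bend, take the incoming step from $(-2,0)$ to the origin and the outgoing step to $(0,2)$. Then $c=(-\frac54,\kappa)$ and $c'=(0,\frac34)$. The ratio is $(3-4\kappa)/5$, which can be any number in $(-\frac25,\frac85)$.

The flux is $\pm1$ at the start of the wire and must be $\pm5b$ or $\pm\frac52b$ at its end. Give every bend but one the ratio $\frac32$. By the choice of $B$, the ratio required at the remaining bend is a nonzero rational of absolute value at most $\frac5{13}<\frac25$, so it is available. This fixes all the centers and the linear terms of the $\mu_i$, independently of $G$. All fluxes are nonzero, which gives the nonparallelism in (c).

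*Second order.* Choose consecutive steps $j,j+1$ of length 2 in the same direction. Then $e_{j+1}-e_j=8\zeta$. Subtract $G(b^2-1)t^2/8$ from $\mu_j$ and add it to $\mu_{j+1}$. The $t^2$-coefficient of $\rho_i$ is now $G\zeta$ for $i<j$, and $Gb^2\zeta$ for $i>j$.

The linear part of the supporting function of step $i$ vanishes on $e_i$, so it takes equal values on $\rho_{i-1}$ and $\rho_i$. Hence every coefficient $c_x$ along the wire is $G$ or $Gb^2$.

*Remainder.* At this point $\rho_*-\rho_s=t^2\nu+O(t^3)$. Choose a step $l$ perpendicular to step $j$. The vectors $e_j,e_{j+1},e_l$ form a basis of $\mathbb R^3$. Expand $\rho_*-\rho_s$ in this basis and add its coordinates to $\mu_j,\mu_{j+1},\mu_l$.

Now $\rho_s=\rho_*$ exactly. The linear terms have not changed, and each $c_x$ has changed by an amount independent of $G$. Take $G$ so large that all the $c_x$, on all wires, are positive. This proves the proposition for $T_1$.

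*Step 4: perturbation.* Undo the reflection, and let $T$ be close to $T_1$, with linear part $L$. At each fork replace $\gamma_x$ by $T^{-1}T_1\gamma_x$, so that $p_x$ is unchanged. Keep the other curves chosen in Step 2, and keep the points $\hat x$ of the interior nodes.

Along a wire put $e_i=\hat x_i-T\hat x_{i-1}$, and define successive curves by
$$\gamma_0=\gamma_{x_0},\qquad\gamma_i=T\gamma_{i-1}+(1+\mu_i)e_i .$$
Keep all the $\mu_i$ except $\mu_j,\mu_{j+1},\mu_l$. Requiring $\gamma_s$ to equal the prescribed final curve composed with the label gives a linear system for these three functions. Its columns $L^{s-i}e_i$ do not depend on $t$ and are linearly independent at $T_1$.

So the system has a unique solution for $T$ near $T_1$. The solution consists of rational functions vanishing at $t=0$, whose Taylor coefficients depend continuously on $T$. Let $\ell_x$ define the plane through $T\hat x$ and $\hat y$ that is tangent to $p_x$ at $t=0$. The remaining requirements are finitely many strict conditions, and they persist near $T_1$. ∎

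### 5.4. Adding an apex

For $\beta<1$, the fixed point of $T_\beta$ is $O=(0,0,1/(1-\beta))$. We now add a point that every absorbing set will have to contain, and that starts the computation. Put $\theta=(1+\beta)/2$.

**Lemma 3.** *There is $\beta_0<1$ with the following property. Let $\beta\in(\beta_0,1)$, and let $T$ be an affine map that fixes $O$ and is close enough to $T_\beta$. Then Proposition 2 applies to $T$, and for every $v$ the equation*
$$Tw=\theta w+(1-\theta)v$$
*has a unique solution $w=W(v)$. The point $w^*=W(\hat x^*)$ satisfies:*

1. *$\ell_x(w^*)>0$ for all $x$, and every point of $\Sigma$ has smaller $h$-coordinate than $O$;*
2. *some affine function vanishes at $w^*$ and $\hat x^*$ and is positive on the rest of $\Sigma$;*
3. *$O$ and all the points $T^2\hat x$ are interior to $\operatorname{conv}(\Sigma\cup\{w^*\})$.*

*Proof.* All the assertions survive small perturbations, so take $T=T_\beta$. The solution is unique because $\theta\ne\pm\beta$. The construction gives $\hat x^*=(0,D,D^2)$, and hence
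$$w^*=\Big(0,\ -\frac{(1-\beta)D}{1+3\beta},\ \frac2{1-\beta}-D^2\Big).$$
As $\beta\to1$, the set $\Sigma$ and the functions $\ell_x$ converge, while the heights of $O$ and $w^*$ tend to infinity. This proves part 1.

For part 2, use $D-\xi_2-\varepsilon(h-D^2)$, with $\varepsilon$ chosen so that it vanishes at $w^*$. Then $\varepsilon\to0$ as $\beta\to1$, and in the limit $\hat x^*$ is the unique maximizer of $\xi_2$ on $\Sigma$.

For part 3, take $O$ as the origin, so that $T^2=\beta^2\mathrm{Id}$. Applying $T+\theta$ to $(T-\theta)w^*=(1-\theta)\hat x^*$ gives
$$(\theta^2-\beta^2)w^*+(1-\theta)T\hat x^*+\theta(1-\theta)\hat x^*=0 .$$
The coefficients are positive, and $\hat x^*,T\hat x^*$ span the plane $\xi_1=0$. So $O$ is relatively interior to the triangle with these three vertices. Since $\Sigma$ has points on both sides of that plane, $O$ is interior to the whole hull. Therefore so is each $T^2\hat x=\beta^2\hat x$. ∎

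### 5.5. The reduction

Fix a rational $\beta$ and a rational $T$ as in Lemma 3, with $T^nw\to O$ for all $w$. Let $\eta>0$ be a small rational and $N_0>m$ a large integer. Let $n_r\in[N_0,N_0+m)$ satisfy $n_r\equiv r+m/2\pmod m$.

For an integer $N\ge N_0$, let $E_N$ be the compact set with the following parts.

- The *main arcs* $\gamma_x(I_x)$. Here $I_{x^*}=\{N\}$. If $x$ is the signal successor of $F_r$ with $r\in H$, then $I_x=\{\infty\}$. Otherwise $I_x=[N_0,\infty]$.
- The *auxiliary arcs* $\alpha_x([N_0,\infty])$. For a node $x$ with a single successor $y$, put
$$\alpha_x(n)=p_x(n)-\eta(\hat y-T\hat x).$$
For a filter $x$, in the coordinates of Proposition 2(d), put
$$\alpha_x(n)=(1+\eta)p_x(n)-\eta\,(-1,\chi_{-1}(n)).$$
Other forks have no auxiliary arc.
- The *auxiliary points* $p_{R_r}(n_r)$.
- The *apex* $w_N=W(\gamma_{x^*}(N))$.

As $\eta\to0$ and $N_0\to\infty$, the main arc of $x$ shrinks to $\hat x$, its auxiliary parts shrink to $T\hat x$, and $w_N$ tends to $w^*$. The convergence is uniform in $N\geq N_0$. We fix $\eta$ and $N_0$ so that the finitely many continuity arguments below apply. Only two points of $E_N$ then depend on $N$.

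The multiple in Proposition 2(b) tends to 1. So if $x$ has a single successor $y$, then $p_x(n)$ lies strictly between $\alpha_x(n)$ and $\gamma_y(\varphi_x(n))$. At a fork that is not a filter, it lies strictly between the two successors' points with parameter $n$.

Let $C^0\subseteq E_N$ consist of $w_N$, $\gamma_{x^*}(N)$, all auxiliary arcs and points, and all $\hat x$ with $x\ne x^*$. Its convex hull contains every $T\hat x$. By Lemma 3(3) and continuity,
$$\operatorname{conv}C^0\ \text{ contains $O$ and the $T$-images of all auxiliary arcs and points.}\tag{2}$$

**Proposition 3.** *Suppose that every element of the $g$-orbit of $N$ is at least $N_0+2m$. Then $E_N$ contains a $T$-absorbing set if and only if the orbit avoids $H$ modulo $m$.*

*Proof of necessity.* Let $C\subseteq E_N$ be absorbing, and put
$$S_x=\{n\in I_x\setminus\{\infty\}:\gamma_x(n)\in C\}.$$
We repeatedly use one fact. If an affine function is nonnegative on $C$ and vanishes at $w\in\operatorname{conv}C$, then $w$ is a convex combination of its zeros in $C$.

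*The computation starts.* The closed convex hull of $C$ is $T$-invariant, so it contains $O$. By Lemma 3(1), $w_N\in C$. By Lemma 3(2) and continuity, some affine function is nonnegative on $E_N$ and vanishes there only at $w_N$ and $\gamma_{x^*}(N)$. Since $Tw_N$ lies strictly between these points, $N\in S_{x^*}$.

*Parameters propagate.* Let $x$ be a node other than a filter, with a successor $y$. We claim that
$$n\in S_x\ \Longrightarrow\ \varphi_x(n)\in S_y,\qquad\text{unless }(x,n)=(R_r,n_r)\text{ for some }r.\tag{3}$$
Write $p(t)$ for $p_x(1/t)$, and let $e=\hat y-T\hat x$. Define
$$\ell^t(w)=c\,\det\big(e,\ p'(t),\ w-p(t)\big),$$
with the constant $c$ chosen so that $\ell^0=\ell_x$. By Taylor's formula and Proposition 2(c),
$$\ell^t(p(s))=(s-t)^2\,(c_x+o(1))\qquad\text{as }s,t\to0 .$$
The function $\ell^t$ is constant along $e$. So the same formula gives its values on the auxiliary parts belonging to $x$ and, by Proposition 2(b), on the arcs of the successors. On all other parts of $E_N$ it is positive, by continuity.

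Take $t=1/n$. Apart from the stated exception, the only possible zeros in $E_N$ are the two points between which $p_x(n)$ was seen to lie. Both must belong to $C$, which proves (3).

*Clocks are discrete.* Let $y'$ be the clock successor of $F_r$, and let $n\in S_{y'}$. By (3), $n\in S_{R_r}$. Going around the loop shows that either $n=n_r$ or $n-m\in S_{R_r}$. All parameters are at least $N_0$, so this descent must end at $n_r$. Hence
$$S_{y'}\subseteq r+m/2+m\mathbb Z.\tag{4}$$

*Filters pass their residue class.* Let $x=F_r$, with signal successor $y$, and let $j\in S_x$ be an integer with $j\equiv r\pmod m$. In the coordinates of Proposition 2(d), put $\psi=Z-2Y/j+1/j^2$. Then
$$\psi(X,\chi_c(n))=\frac{(n-j)^2+c}{j^2(n^2+c)} .$$
By (4), $\psi\ge0$ at the points of $C$ on the clock arc. On the signal arc, $\psi\ge0$, with equality only at the parameter $j$.

The $(Y,Z)$-part of $\alpha_x(n)$ is $\big(1-\frac{\eta}{n^2-1}\big)\chi_0(n)$. Since $\psi>0$ at $(Y,Z)=(0,0)$, we get $\psi>0$ on this auxiliary arc. On the other parts of $E_N$, $\psi>0$ by continuity.

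Now $\psi(p_x(j))=0$, and $p_x(j)$ has $X>-1$, whereas all clock points have $X=-1$. So the signal point is needed, and $j\in S_y$. In particular $r\notin H$.

Finally, $N$ reaches the entry by (3). Any integer $j$ that reaches the entry reaches every filter. It passes the filter of its own residue, which therefore lies outside $H$, and returns to the entry as $g(j)$. By induction the orbit avoids $H$.

*Proof of sufficiency.* Suppose that the orbit $\Omega$ avoids $H$ modulo $m$. Define sets $S_x\subseteq I_x$ as follows.

- At the source, take $\{N\}$.
- On the clock wire of $F_r$, including $R_r$, take $\{n_r,n_r+m,\dots\}$. At the other nodes of the loop at $R_r$, take the same set without $n_r$.
- On the signal wire of $F_r$, excluding its final merge, take $\{n\in\Omega:n\equiv r\pmod m\}$. This set is empty if $r\in H$.
- At all other nodes, take $\Omega$.

Let $C=C^0\cup\bigcup_x\gamma_x(S_x)$. By (2) and the definition of $w_N$, it suffices to show that $p_x(n)\in\operatorname{conv}C$ whenever $n\in S_x$. If $x$ is not a filter, then $p_x(n)$ is an auxiliary point or lies between two points of $C$.

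So let $x=F_r$ and $n\in\Omega$. Choose $j\equiv r\pmod m$ with $|n-j|\le m/2$. Since $n\ge N_0+2m$, the clock points with parameters $j\pm m/2$ and $\infty$ belong to $C$. We claim that their convex hull contains
$$(-1,\chi_{-c}(n))\qquad\text{whenever }0\le c\le(n-j)^2.\tag{5}$$
The two points $\big(j\pm\frac m2,\ (j\pm\frac m2)^2-\frac{m^2}4\big)$ lie on the graph of $s\mapsto s^2-(s-j)^2$, which is a line. The point $(n,n^2-c)$ lies on or vertically above the segment joining them. Now apply the projective map $(s,v)\mapsto(s/v,1/v)$ on $\{v>0\}$. It preserves segments and sends upward vertical rays to segments ending at the origin. This proves (5).

If $n=j$, then $p_x(n)$ lies between the signal point $(1,\chi_0(n))\in C$ and the point (5) with $c=0$. If $n\ne j$, then $(n-j)^2\ge1$, and $p_x(n)$ lies between $\alpha_x(n)$ and the point (5) with $c=1$. So $C$ is absorbing. ∎

*Proof of Theorem 2.* Consider the zero-sum vectors
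$$b_1=(0,0,1,-1),\qquad b_2=(1,-1,0,0),\qquad b_3=(1,1,-1,-1),$$
padded with zeros if $k>4$. They are eigenvectors of $M_\beta$, with eigenvalues $\beta,-\beta,\beta$. For rational $\varepsilon>0$ put
$$\Phi(w)=\pi+\varepsilon\sum_{i=1}^3(w-O)_i\,b_i .$$
This injective affine map satisfies $\Phi(Tw)=\Phi(w)M$ for $M=M_\beta$ and $T=T_\beta$. If $k=4$ and $M$ is rational and close to $M_\beta$, the same identity defines a rational $T$ that fixes $O$ and is close to $T_\beta$.

The sets $E_N$ are uniformly bounded. Fix $\varepsilon$ so small that every $\Phi(E_N)$ lies in $\Delta(K)$, and let
$$u_N(q)=-\operatorname{dist}(q,\Phi(E_N)).$$
This payoff has the form stated in the theorem. Its description is computable from $N$ by quantifier elimination.

By (2), $\pi\in\operatorname{conv}\Phi(E_N)$. Hence $(\operatorname{Cav}u_N)(\pi)=0$, the vector $0$ belongs to $\Lambda$, and $A_0=\Phi(E_N)$.

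Given a Turing machine, compute $N$ by Lemma 2 with the bound $N_0+2m$. By Theorem A and Proposition 3, $(M,u_N)$ is lossless exactly when the machine does not halt. So losslessness is $\Pi^0_1$-hard. It belongs to $\Pi^0_1$ by Lemma 1. ∎

### 5.6. The additional results

*Proof of Corollary 1.* If part 1 failed, the two enumerations in Lemma 1 would decide losslessness.

For part 2, it suffices to show that $v_\infty$ can be computed to any given accuracy, since $\delta(u)$ would then let us decide losslessness. The optimal $n$-stage total payoffs satisfy $V_0=0$ and $V_{n+1}=\operatorname{Cav}(u+V_n(\cdot\,M))$. They are concave and effectively first-order definable. The sequence $V_n(\pi)$ is subadditive, and $V_n(\pi)/n\to v_\infty$ [11, Section 6].

Let $c>0$ be the smallest entry of $M$. Every $qM$ equals $c\pi+(1-c)q'$ for some belief $q'$. By concavity, $d_n=V_n(\pi)-\min V_n$ satisfies
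$$d_{n+1}\le2\|u\|_\infty+(1-c)d_n,$$
so $d_n\le2\|u\|_\infty/c$. Also $V_{n+j}(\pi)\ge V_n(\pi)+V_j(\pi)-d_j$. Together with subadditivity, this gives
$$0\le\frac{V_n(\pi)}n-v_\infty\le\frac{2\|u\|_\infty}{cn}.\qquad∎$$

*Proof of Proposition 1.* By [16, Theorem 1(c)], the following problem is undecidable. The input consists of positive rational stochastic $18\times18$ matrices $P_0,P_1$, a rational distribution $\mu$, and a rational vector $f$ (the cutpoint minus the acceptance vector). The question is whether
$$\mu P_{b_1}\cdots P_{b_n}f\ge0\qquad\text{for all binary words }b_1\dots b_n.\tag{6}$$

For $1\le i\le18$, introduce *ready* states $(i,0),(i,1)$ and a *waiting* state $(i,*)$. The *bit* of $(i,b)$ is $b$, and the bit of $(i,*)$ is 0. From a ready state $(i,b)$, the chain moves with equal probabilities to $(i,*)$ or to $(i',1)$ with $i'\sim\mu$. From $(i,*)$, it draws a fair bit $b$ and moves to $(i',b)$ with $i'\sim P_b(i,\cdot)$.

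This chain is irreducible and aperiodic. For an observer of the bits, the string $11$ resets the belief to $\mu$ on ready states. From then on, each block $0b$ multiplies the belief by $P_b$, and each block $1$ resets it.

The actions are 0 and 1. The sender gets 1 if the action equals the bit, and 0 otherwise. The receiver gets $f_i$ for matching the bit at a ready state $(i,b)$, and 0 in all other cases. Then $u\le1$, and $\{u=1\}=D_0\cup D_1$, where $D_b$ is the polytope of beliefs that are concentrated on bit $b$ and make action $b$ optimal.

If (6) holds, announcing the bits earns 1 in every period after the first occurrence of $11$. So $v_\lambda(\pi)\to1$. Since $v_\lambda(\pi)\le(\operatorname{Cav}u)(\pi)\le1$, we also get $(\operatorname{Cav}u)(\pi)=1$, that is, $\pi\in\operatorname{conv}(D_0\cup D_1)$. This last condition is decidable, so we may restrict attention to instances that satisfy it.

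Suppose that $C\subseteq D_0\cup D_1$ is absorbing. Beliefs in $D_0$ and $D_1$ have disjoint supports. Therefore $\operatorname{conv}(C\cap D_0)\cup\operatorname{conv}(C\cap D_1)$ is closed under applying $M$ and conditioning on the next bit. It thus contains every belief $\mu P_{b_1}\cdots P_{b_n}$ on ready states, which implies (6).

So if (6) fails, $\{u=1\}$ has no absorbing subset. The continuous majorant
$$\tilde u(q)=\max_{q'}\big(u(q')-\|q-q'\|\big)$$
has maximum 1, attained on the same set. Theorem A applied to $\tilde u$ gives $\limsup_{\lambda\to1}v_\lambda(\pi)<1=(\operatorname{Cav}u)(\pi)$. ∎
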